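\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Local Practical Convergence for\\ Integral Sliding-Mode Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a shorter, self-contained proof of Kim's local practical convergence theorem for a dither-free extremum seeker built from integral sliding, a super-twisting differentiator, and a relay with dwell time. The setting is that of the original theorem: one parameter, smooth uniformly stable equilibria, a strict minimum, regular disturbances, local initial data, and explicit gain and timing conditions. The proof follows the parameter error measured along the current direction of travel. This error grows at a constant rate and changes sign at each reversal, so a single upper bound on it gives both confinement and convergence. The plant estimate restarts from the same level after every reversal, which removes the switch-to-switch recursion. The original radius is recovered under conditions implied by the original ones, and it is attained after an explicit finite time.
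\end{abstract}

\section{Introduction}

An extremum-seeking controller tunes a parameter of a running plant toward the optimum of a steady-state map that it does not know. The best-known designs inject a periodic signal and are analyzed by averaging \citep{KrsticWang2000,Tan2010}. Another long-established design drives the parameter at constant speed and turns it around when the performance deteriorates \citep{DraperLi1951,Sternby1980}.

Sliding modes support several recent dither-free schemes. \citet{EfimovFridman2025} estimate the output derivative of a scalar static map, using either a delay or the super-twisting (STW) differentiator of \citet{Levant1998}. \citet{Aminde2026} treat several parameters by a cyclic search with a periodic switching function. \citet{Kim2026} combines the STW differentiator with integral sliding mode (ISM) \citep{UtkinShi1996} and a deadbanded relay. Theorem~1 of that paper shows, under local conditions on a nonlinear dynamic plant and on the design, that the asymptotic parameter error is at most \(R_\rho+\rho\tau_{\min}\). Here \(\rho\) is the search speed, \(\tau_{\min}\) is the dwell time, and \(R_\rho\) is the distance beyond which the slope can be resolved. The proof given there appears to be the only one available.

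The present note reproves that theorem from two observations. The first concerns the directed error \(z=\sgn(v)(\theta-\theta^\star)\), where \(v\) is the search velocity and \(\theta^\star\) is the minimizer. It is at most \(R_\rho\) after every relay decision, whether the decision is to turn or to continue. After activation the latest decision is never older than \(\tau_{\min}\), so \(z\le R_\rho+\rho\tau_{\min}\). This one inequality takes the place of the gradient surrogate, the rate-mismatch proposition, and the analysis of aligned and misaligned excursions. It also keeps the parameter in its domain. The second observation is that the plant has settled before every reversal, not only before the first. Transients therefore never accumulate, and the switch-to-switch recursion, its contraction factor, and its fixed point can all be omitted.

The ramp-corrected coordinate and the flow and output estimates in Lemma~\ref{lem:plant} are due to \citet{Kim2026}. The Lyapunov argument in Lemma~\ref{lem:stw}, including the idea of treating zero crossings as isolated instants, comes from \citet{MorenoOsorio2012}. These computations are retained because the constants of the theorem are defined through them, and both are carried out in full. Induction over dwell intervals is standard for switched systems \citep{Morse1996}. Apart from elementary calculus, only local existence of solutions is quoted.

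Throughout, \(\|\cdot\|\) is the Euclidean or induced norm. A prime is a derivative in \(\theta\), and a subscript on \(f\) or \(h\) is a partial derivative. The set-valued sign \(\Sgn\) equals \([-1,1]\) at zero and \(\{\sgn a\}\) at \(a\ne0\). Symbols shared with \citet{Kim2026} keep their meaning.

\section{Extremum-seeking problem}
\label{sec:problem}

\subsection{Plant and steady-state map}

The plant is
\begin{equation}
 \dot x=f(x,\theta),\qquad y=h(x)+\nu,\qquad \dot\theta=u_\theta+d_\theta,
 \label{eq:plant}
\end{equation}
with state \(x\in\R^n\), scalar parameter \(\theta\), scalar measurement \(y\), rate command \(u_\theta\), and disturbances \(\nu,d_\theta\). On a compact interval \(\Theta\), let \(f(\ell(\theta),\theta)=0\), and put \(J:=h\circ\ell\) and \(A(\theta):=f_x(\ell(\theta),\theta)\). For a fixed \(r_x>0\), let
\[
 \mathcal Z:=\{(x,\theta):\theta\in\Theta,\ \|x-\ell(\theta)\|\le r_x\},
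\]
and let \(\mathcal X\) be its projection onto the \(x\)-coordinates.

\subsection{Assumptions}

\begin{assumption}[Smoothness and stability]
\label{ass:plant}
The maps \(\ell,f,h\) are \(C^2\) near \(\Theta,\mathcal Z,\mathcal X\), respectively. For some symmetric \(C^1\) matrix function \(P\) and constants \(\underline p,\overline p,q_P>0\) and \(\overline p_1,L_f\ge0\), the following hold on \(\mathcal Z\):
\begin{gather*}
 \underline pI\preceq P\preceq\overline pI,\qquad
 A^\top P+PA\preceq-q_PI,\qquad \|P'\|\le\overline p_1,\\
 \|f(x,\theta)-A(\theta)(x-\ell(\theta))\|\le\tfrac12L_f\|x-\ell(\theta)\|^2.
\end{gather*}
\end{assumption}

\begin{assumption}[Strict minimum]
\label{ass:map}
The derivative \(J'\) is \(L_J\)-Lipschitz and vanishes at some \(\theta^\star\in\intr\Theta\). For a continuous, strictly increasing function \(\alpha_J\) with \(\alpha_J(0)=0\),
\[
 \sgn(\theta-\theta^\star)J'(\theta)\ge\alpha_J(|\theta-\theta^\star|)
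 \qquad(\theta\in\Theta).
\]
\end{assumption}

\begin{assumption}[Disturbance bounds]
\label{ass:dist}
The signal \(\nu\) is in \(W^{2,\infty}\), the signal \(d_\theta\) is measurable, and \(|\dot\nu|\le\overline\nu_1\), \(|\ddot\nu|\le\overline\nu_2\), \(|d_\theta|\le\overline d_\theta\) almost everywhere.
\end{assumption}

The Lyapunov inequality makes \(A\) invertible, so \(\chi:=A^{-1}\ell'\) is \(C^1\). Write \(\overline\chi,\overline\chi_1,\overline\ell_1,\overline A\) for the largest norms of \(\chi,\chi',\ell',A\) on \(\Theta\). Write \(\overline f,\overline f_x,\overline f_\theta,\overline h_1,\overline h_2\) for those of \(f,f_x,f_\theta,h_x,h_{xx}\) on \(\mathcal Z\). Finally, \(L_h\) is a Lipschitz constant of \(h_x\) on \(\mathcal X\), and \(r_\Theta\) is the distance from \(\theta^\star\) to \(\partial\Theta\).

\section{The ISM--STW seeker}
\label{sec:controller}

\subsection{Search motion and differentiator}

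Given a search velocity \(v\in\{-\rho,+\rho\}\) and gains \(k_I>\overline d_\theta\) and \(\lambda_1,\lambda_2>0\), the controller is
\begin{gather}
 u_\theta\in v-k_I\Sgn(\theta-\xi),\qquad \dot\xi=v,\qquad \xi(0)=\theta(0),
 \label{eq:ism}\\
 \dot{\widehat y}=-\lambda_1|e_y|^{1/2}\sgn(e_y)+w,\qquad
 \dot w\in-\lambda_2\Sgn(e_y),\qquad e_y:=\widehat y-y.
 \label{eq:stw}
\end{gather}
The difference \(s:=\theta-\xi\) starts at zero and satisfies \(s\dot s\le-(k_I-\overline d_\theta)|s|\le0\), so \(s\equiv0\). Conversely, \(s\equiv0\) solves the inclusion because \(|d_\theta|\le k_I\). Thus \eqref{eq:ism} amounts to
\begin{equation}
 \dot\theta=v.
 \label{eq:rate}
\end{equation}

\subsection{Relay and solutions}

Fix a deadband \(h_g>0\), a dwell time \(\tau_{\min}>0\), and an activation time \(T_A\ge0\). The velocity starts at \(v_0\) and changes sign at reversal times \(t_1,t_2,\ldots\). Put
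\[
 t_0:=0,\qquad a_0:=T_A,\qquad a_k:=t_k+\tau_{\min}\quad(k\ge1),
\]
and set \(t_{k+1}:=\infty\) if no further reversal occurs. \emph{Leg} \(k\) is the part of the solution on \([t_k,t_{k+1}]\), with \(v=(-1)^kv_0\) up to and including its endpoints. The relay is \emph{armed} at the times \(t\ge a_k\) of this leg. Its rules are
\begin{align}
 &t_{k+1}\ge a_k\quad\text{and}\quad w(t_{k+1})\ge\rho h_g
 &&\text{at every reversal},
 \label{eq:turn}\\
 &w(t)\le\rho h_g
 &&\text{for }a_k<t<t_{k+1}.
 \label{eq:hold}
\end{align}
A \emph{solution} consists of such a velocity and locally absolutely continuous states that satisfy \eqref{eq:plant}--\eqref{eq:stw} almost everywhere. By \eqref{eq:turn}, reversals are at least \(\tau_{\min}\) apart.

\begin{remark}[Agreement with the original relay]
\label{rem:relay}
\citet{Kim2026} writes the guard as \(|\widehat g|>h_g\) and \(v\widehat g>0\), with \(\widehat g=w/v\). This is the condition \(w>\rho h_g\), and the accompanying update is \(v\mapsto-v\). Rule \eqref{eq:hold} makes an enabled reversal compulsory. The original proof uses the same reading, and without it \(\theta\) could ramp out of \(\Theta\). Equality is admitted in \eqref{eq:turn} because a continuous signal that crosses a level has no first instant strictly above it. Closing the guard in this way is customary \citep{Goebel2012}, and it retains every trajectory that reverses under the strict guard.
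\end{remark}

Solutions exist locally from every state with \((x,\theta)\in\mathcal Z\) and \(\theta\in\intr\Theta\). Indeed, reverse if the relay is armed and \(w\ge\rho h_g\), and keep \(v\) otherwise. In both cases \(v\) may then be held for a short time. Equation \eqref{eq:rate} gives \(\theta\), and a smooth differential equation gives \(x\). The pair \((\widehat y,w)\) exists because an upper semicontinuous inclusion with nonempty compact convex values has a local solution from each initial point \citep[\S7]{Filippov1988}.

Sections~\ref{sec:plant} and~\ref{sec:stw} concern an arbitrary solution on an interval \([0,T)\) on which \(\theta(t)\in\Theta\), under Assumptions~\ref{ass:plant}--\ref{ass:dist}.

\section{Plant recovery on a single leg}
\label{sec:plant}

Choose \(r_\eta>0\) and \(\rho_0\ge\rho>0\) with
\begin{equation}
 r_\eta+\rho_0\overline\chi\le r_x,\qquad
 c_0:=q_P-\rho_0\overline p_1-\overline pL_f(r_\eta+2\rho_0\overline\chi)>0.
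 \label{eq:local}
\end{equation}
Define
\[
 c_f:=\overline p(L_f\overline\chi^2+2\overline\chi_1),\qquad
 \lambda_\eta:=\frac{c_0}{2\overline p},\qquad
 \beta_\eta:=\frac{\overline pc_f^2}{c_0^2}.
\]
Fix \(C_V>\beta_\eta\), put \(C_\eta:=(C_V/\underline p)^{1/2}\) and \(C_x:=\overline\chi+C_\eta\rho_0\), and set
\[
 C_\Delta:=\overline h_1\bigl(\overline AC_\eta+\tfrac12L_fC_x^2\bigr)+L_h\overline\ell_1C_x,
 \qquad
 \eps_g:=C_\Delta\rho+\frac{\overline\nu_1}{\rho}.
\]
The plant transient is measured by
\[
 \eta:=x-\ell(\theta)-v\chi(\theta),\qquad V:=\eta^\top P(\theta)\eta.
\]
Let \(\overline V_0\) bound the initial value of \(V\), and define
\[
 \overline V_1:=\bigl(\sqrt{C_V}\,\rho^2+2\sqrt{\overline p}\,\overline\chi\rho\bigr)^2,
 \qquad
 \Phi(\tau):=\min\bigl\{\underline pr_\eta^2,\ (C_V-\beta_\eta)\rho^4e^{\lambda_\eta\tau}\bigr\}.
\]
The value \(\Phi(\tau)\) is a level from which the plant settles within time \(\tau\). The timing requirement is
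\begin{equation}
 \overline V_0\le\Phi(T_A),\qquad \overline V_1\le\Phi(\tau_{\min}).
 \label{eq:timing}
\end{equation}

\begin{lemma}[Output slope at armed times]
\label{lem:plant}
If \eqref{eq:local} and \eqref{eq:timing} hold, then \((x,\theta)\in\mathcal Z\) on \([0,T)\), and
\begin{equation}
 |\dot y-vJ'(\theta)|\le\rho\eps_g
 \quad\text{whenever the relay is armed.}
 \label{eq:slope}
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that \(V\le\underline pr_\eta^2\) at some time. Then \(\|\eta\|\le r_\eta\), so \((x,\theta)\in\mathcal Z\). Since \(x-\ell=\eta+v\chi\) and \(A\chi=\ell'\),
\begin{equation}
 f-v\ell'=A\eta+R_f,\qquad
 \|R_f\|\le\tfrac12L_f(\|\eta\|+\rho\overline\chi)^2.
 \label{eq:expand}
\end{equation}
Hence \(\dot\eta=A\eta+R_f-\rho^2\chi'\), and
\begin{align}
 \dot V&\le-(q_P-\rho\overline p_1)\|\eta\|^2
 +\overline p\|\eta\|\bigl[L_f(\|\eta\|+\rho\overline\chi)^2+2\rho^2\overline\chi_1\bigr]
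 \nonumber\\
 &\le-c_0\|\eta\|^2+c_f\rho^2\|\eta\|
 \le-\frac{c_0}{2}\|\eta\|^2+\frac{c_f^2\rho^4}{2c_0}
 \le-\lambda_\eta(V-\beta_\eta\rho^4).
 \label{eq:flow}
\end{align}
The last expression is negative at the level \(V=\underline pr_\eta^2\), because \(\beta_\eta\rho^4<\overline V_1\le\underline pr_\eta^2\). Thus \(V\) cannot rise through this level during a leg.

Suppose that leg \(k\) starts with \(V\le\Phi(a_k-t_k)\), as leg \(0\) does. Then \((x,\theta)\in\mathcal Z\) and \eqref{eq:flow} hold on the whole leg, and at its armed times
\[
 V(t)\le\beta_\eta\rho^4+\Phi(a_k-t_k)e^{-\lambda_\eta(t-t_k)}\le C_V\rho^4.
\]
A reversal occurs only at an armed time, and it changes \(\eta\) by \(\pm2\rho\chi\). By the triangle inequality for the norm defined by \(P(\theta)\), the next leg starts with \(V\le\overline V_1\le\Phi(\tau_{\min})\). By induction, these conclusions hold on every leg.

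At armed times, therefore, \(\|\eta\|\le C_\eta\rho^2\) and \(\|x-\ell\|\le\|\eta\|+\rho\overline\chi\le C_x\rho\). Inserting these bounds and \eqref{eq:expand} into
\[
 \dot y-vJ'=h_x(x)(f-v\ell')+v\bigl[h_x(x)-h_x(\ell)\bigr]\ell'+\dot\nu
\]
gives \(|\dot y-vJ'|\le C_\Delta\rho^2+\overline\nu_1=\rho\eps_g\).
\end{proof}

\section{Exact differentiation}
\label{sec:stw}

Define
\[
 Y:=\overline h_2\overline f^2+\overline h_1(\overline f_x\overline f+\overline f_\theta\rho)+\overline\nu_2,
 \qquad
 M_D(\delta):=\begin{bmatrix}-\lambda_1/2&1/2\\-(\lambda_2+\delta)&0\end{bmatrix}.
\]
The gain condition is that, for some symmetric \(P_D,Q_D\succ0\),
\begin{equation}
 M_D(\delta)^\top P_D+P_DM_D(\delta)\preceq-Q_D\qquad(|\delta|\le Y).
 \label{eq:lmi}
\end{equation}
With \(\zeta:=\bigl(|e_y|^{1/2}\sgn e_y,\ w-\dot y\bigr)^\top\) and \(U:=(\zeta^\top P_D\zeta)^{1/2}\), the activation condition is
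\begin{equation}
 T_A\ge\frac{2U(0)}{c_D},\qquad
 c_D:=\frac{\lambda_{\min}(Q_D)}{\sqrt{\lambda_{\max}(P_D)}}.
 \label{eq:activation}
\end{equation}

\begin{lemma}[Exactness after activation]
\label{lem:stw}
If \((x,\theta)\in\mathcal Z\) on \([0,T)\) and \eqref{eq:lmi}--\eqref{eq:activation} hold, then \(w=\dot y\) on \([T_A,T)\).
\end{lemma}

\begin{proof}
The function \(\dot y=h_x(x)f(x,\theta)+\dot\nu\) is Lipschitz in time, also across reversals. The chain rule and \eqref{eq:rate} give \(|\ddot y|\le Y\) almost everywhere. Where \(e_y\ne0\), the vector \(\zeta\) is locally Lipschitz and satisfies \(\dot\zeta=|\zeta_1|^{-1}M_D(\ddot y\sgn e_y)\zeta\) almost everywhere. Hence
\[
 \dot U\le-\frac{\lambda_{\min}(Q_D)\|\zeta\|^2}{2|\zeta_1|\,U}\le-\frac{c_D}{2}.
\]
The error \(e_y\) is \(C^1\). If \(e_y=0\) and \(U>0\), then \(\dot e_y=\zeta_2\ne0\), so such a zero is isolated. The continuous function \(U\) therefore decreases at rate at least \(c_D/2\) on every interval on which it is positive. In particular, it cannot leave zero. Thus \(U(t)>0\) implies \(0<U(t)\le U(0)-c_Dt/2\), which forces \(t<T_A\).
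\end{proof}

\section{Directed error and practical convergence}
\label{sec:convergence}

Assume that
\begin{equation}
 \eps_g+h_g<\alpha_J(r_\Theta),
 \label{eq:residual}
\end{equation}
and define
\[
 R_\rho:=\alpha_J^{-1}(\eps_g+h_g),\qquad
 B:=R_\rho+\rho\tau_{\min},\qquad
 \theta_A:=\theta(0)+v_0T_A.
\]
Let \(K\) be the smallest closed interval containing \(\theta(0)\), \(\theta_A\), and \(\theta^\star\pm B\).

\begin{theorem}[Local practical convergence in finite time]
\label{thm:main}
Let the closed loop of Section~\ref{sec:controller} and its initial state satisfy:
\begin{enumerate}
\item Assumptions~\ref{ass:plant}--\ref{ass:dist} and \(k_I>\overline d_\theta\);
\item the plant conditions \eqref{eq:local} and \eqref{eq:timing}, with \(C_V>\beta_\eta\);
\item the differentiator conditions \eqref{eq:lmi} and \eqref{eq:activation};
\item the residual condition \eqref{eq:residual} and \(K\subset\intr\Theta\).
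\end{enumerate}
Then a solution exists, and every maximal solution is defined on \([0,\infty)\). Its reversals do not accumulate, \((x,\theta)\) stays in \(\mathcal Z\), and
\begin{equation}
 |\theta(t)-\theta^\star|\le B,\qquad |J'(\theta(t))|\le L_JB
 \qquad\text{for all }t\ge T_A+\frac{\max\{|\theta_A-\theta^\star|-B,\,0\}}{\rho}.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Local existence and the spacing of reversals were noted in Section~\ref{sec:controller}. Take a maximal solution, and let \([0,T)\) be the largest such interval on which it is defined with \(\theta\in\intr\Theta\). Both lemmas apply there. The directed error
\[
 z:=\sgn(v)\,(\theta-\theta^\star)
\]
satisfies \(\dot z=\rho\) on each leg and is replaced by \(-z\) at each reversal. By Assumption~\ref{ass:map}, \(vJ'(\theta)\) has the sign of \(z\) and modulus at least \(\rho\alpha_J(|z|)\). At armed times the lemmas give \(|w-vJ'(\theta)|\le\rho\eps_g\), so
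\[
 z>R_\rho\ \Longrightarrow\ w>\rho h_g,
 \qquad
 z<-R_\rho\ \Longrightarrow\ w<-\rho h_g.
\]
The first implication and \eqref{eq:hold} give \(z\le R_\rho\) for \(a_k<t<t_{k+1}\). The second and \eqref{eq:turn} give \(z\ge-R_\rho\) just before a reversal, hence \(z\le R_\rho\) just after it. During the ensuing dwell, \(z\) gains \(\rho\tau_{\min}\). Consequently,
\begin{equation}
 z(t)\le B\qquad(T_A<t<T).
 \label{eq:one_sided}
\end{equation}

Since \(|z|=|\theta-\theta^\star|\), inequality \eqref{eq:one_sided} forces \(z<0\) whenever \(|\theta-\theta^\star|>B\). In other words, outside \([\theta^\star-B,\theta^\star+B]\) the parameter moves toward that interval at speed \(\rho\). It therefore travels straight from \(\theta(T_A)=\theta_A\) to the interval and cannot leave it. Before \(T_A\), it lies between \(\theta(0)\) and \(\theta_A\). Thus \(\theta\in K\) on \([0,T)\). Since \(|J'(\theta)|\le L_J|\theta-\theta^\star|\), both bounds in \eqref{eq:main} hold there as well.

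If \(T\) were finite, then \(x,\theta,\xi,w\) would be bounded on \([0,T)\), and so would \(\widehat y\), whose equation grows sublinearly. Their derivatives would be bounded too, so the state would have a limit at \(T\), with \((x,\theta)\in\mathcal Z\) and \(\theta\in K\subset\intr\Theta\). Only finitely many reversals precede \(T\). By local existence and maximality, the solution would continue past \(T\) with \(\theta\in\intr\Theta\), a contradiction. Hence \(T=\infty\).
\end{proof}

The original theorem is phrased with further constants. For \(\eps_s>0\), they are
\begin{gather*}
 \mu_s:=1+\eps_s,\qquad
 \kappa_s:=4(1+\eps_s^{-1})\overline p\,\overline\chi^2,\qquad
 q_s:=\mu_se^{-\lambda_\eta\tau_{\min}},\\
 \overline V_\eta^+:=\max\Bigl\{\mu_sC_V\rho^4+\kappa_s\rho^2,\
 \frac{\mu_s\beta_\eta\rho^4+\kappa_s\rho^2}{1-q_s}\Bigr\},\\
 Y_2:=Y+\overline h_1\overline f_\theta(k_I+\overline d_\theta),\qquad
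 \Delta_\Theta:=B+\rho T_A.
\end{gather*}
Write \(\log^+a:=\log\max\{1,a\}\).

\begin{corollary}[{\citealp[Theorem~1]{Kim2026}}]
\label{cor:kim}
Let Assumptions~\ref{ass:plant}--\ref{ass:dist}, \(k_I>\overline d_\theta\), \(C_V>\beta_\eta\), \eqref{eq:local}, and \eqref{eq:residual} hold. Consider a set of initial states on which \(V(0)\le\overline V_0\), and suppose that, throughout this set:
\begin{enumerate}
\item \(q_s<1\), \(\max\{\overline V_0,\overline V_\eta^+,\beta_\eta\rho^4\}\le\underline pr_\eta^2\), and
\[
 \lambda_\eta T_A\ge\log^+\frac{\overline V_0}{(C_V-\beta_\eta)\rho^4},\qquad
 \lambda_\eta\tau_{\min}\ge\log^+\frac{\overline V_\eta^+}{(C_V-\beta_\eta)\rho^4};
\]
\item the matrix inequality in \eqref{eq:lmi} holds at \(\delta=\pm Y_2\), and \eqref{eq:activation} holds;
\item \([\min\{\theta(0),\theta^\star\}-\Delta_\Theta,\ \max\{\theta(0),\theta^\star\}+\Delta_\Theta]\subset\intr\Theta\).
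\end{enumerate}
Then solutions exist from each of these states. Every maximal one is forward complete, keeps \((x,\theta)\) in \(\mathcal Z\), has no accumulation of reversals, and satisfies
\[
 \limsup_{t\to\infty}|\theta(t)-\theta^\star|\le R_\rho+\rho\tau_{\min},\qquad
 \limsup_{t\to\infty}|J'(\theta(t))|\le L_J(R_\rho+\rho\tau_{\min}).
\]
\end{corollary}

\begin{proof}
The inequality \((a+b)^2\le(1+\eps_s)a^2+(1+\eps_s^{-1})b^2\) gives \(\overline V_1\le\overline V_\eta^+\), so item~1 implies \eqref{eq:timing}. Item~2 implies \eqref{eq:lmi}, because \(M_D\) is affine in \(\delta\) and \(Y\le Y_2\). The interval in item~3 contains \(K\). Theorem~\ref{thm:main} therefore applies.
\end{proof}

\begin{remark}[A smaller radius]
\label{rem:radius}
If a reversal occurs with \(z<0\), then \eqref{eq:turn} and the lemmas give \(h_g\le w/\rho\le\eps_g-\alpha_J(|z|)\). Every reversal thus leaves \(z\le R_\rho^-:=\alpha_J^{-1}(\max\{\eps_g-h_g,0\})\). With this bound, the same proof gives Theorem~\ref{thm:main} with \(B\) replaced by the strictly smaller radius \(\max\{R_\rho,\,R_\rho^-+\rho\tau_{\min}\}\).
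\end{remark}

\section{Scalar illustration}

The scalar example of \citet{Kim2026} has \(\dot x=-20(x-\theta)\), \(h(x)=\tfrac12(x-1)^2\), \(\Theta=[0.5,1.5]\), and \(\nu\equiv0\), so \(\theta^\star=1\) and \(\alpha_J(r)=r\). Its design values are
\begin{gather*}
 (\rho,\rho_0)=(0.01,0.02),\quad (r_x,r_\eta)=(0.02,0.01),\quad
 (\tau_{\min},h_g,T_A)=(0.5,0.005,3.8476),\\
 (k_I,\overline d_\theta)=(0.02,0.005),\quad(\lambda_1,\lambda_2)=(10,8),\quad C_V=3\times10^{-4}.
\end{gather*}
The initial state is \(x(0)=\theta(0)=1.1\), \(v_0=-\rho\), \(\widehat y(0)=y(0)\), and \(w(0)=0\).

With \(P=1/40\), \(q_P=1\), and \(L_f=0\), one finds \(\lambda_\eta=20\) and \(\beta_\eta=0\). After rounding, \eqref{eq:timing} reads \(6.25\times10^{-9}\le2.5\times10^{-6}\) and \(2.56\times10^{-8}\le6.61\times10^{-8}\). The curvature bound is \(Y=4.424\), which Kim also uses in place of \(Y_2\) for this example. Condition \eqref{eq:lmi} holds with \(Q_D=2I\) and \(P_D=\left[\begin{smallmatrix}21&-5\\-5&4\end{smallmatrix}\right]\), a rounded multiple of Kim's matrix. Condition \eqref{eq:activation} holds because \(U(0)=0\). Finally, \(C_\Delta\approx1.1915\), \(R_\rho\approx0.01691\), and \(K\subset[0.97,1.1]\).

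Theorem~\ref{thm:main} gives \(|\theta(t)-1|\le0.022\) for all \(t\ge7.81\). Remark~\ref{rem:radius} gives \(|\theta(t)-1|\le0.017\) for all \(t\ge8.31\).

\section{Conclusion}

Under the local hypotheses of \citet{Kim2026}, convergence of the ISM--STW seeker follows from two Lyapunov estimates and the one-sided bound \eqref{eq:one_sided}. The argument recovers the original theorem with its constants and adds an explicit entry time. Like that theorem, it is limited to one parameter and to continuous time.

\end{document}
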